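\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Margin--Degree Tradeoff in Robust Halfspace Learning:\\[0.2em]
A Short Proof by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
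A polynomial that certifies positive mass in a band must place at least half of its $L^1$ norm on that band. Under a log-concave law, a polynomial of degree $2t$ can do so only if the band has probability at least $2^{-12t-2}$. We prove this by Lagrange interpolation on the segment between two independent samples, with one change of variables and H\"older's inequality. Comparing this probability with the tail of the law gives the \emph{margin--degree tradeoff} of \citet{Li26}. A band $v$ standard deviations from the mean needs Sum-of-Squares degree $\Omega(v^2)$ under sub-Gaussian tails and $\Omega(v)$ under sub-exponential tails. A certificate learner of error $\eps$ for log-concave mixtures therefore needs degree $\Omega(\log(1/\eps))$ or margin $\Omega(\sqrt{\log(1/\eps)}/\sqrt d)$. The proof uses no orthogonal polynomials, quadrature or duality. It has explicit constants and treats all tail exponents, and mixtures, in one argument.
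\end{abstract}

\section{Introduction}\label{sec:intro}

We want to learn a halfspace of margin $\gamma$ in $\R^d$, to error $\eps$, from examples of which a constant fraction are supplied by an adversary \citep{KearnsLi93}. When the clean marginal is a mixture of log-concave laws, \citet{Shen25}, building on \citet{Talwar20}, achieves this by minimizing a reweighted hinge loss. The analysis needs the \emph{dense pancake} condition: in each direction, most clean points lie at the center of a band of width $O(\gamma)$ that holds enough clean mass. The guarantee assumes $\gamma=\Omega(\log(1/\eps)/\sqrt d)$.

\citet{Li26} asks whether this dependence on $\eps$ can be avoided by a learner that certifies its pancakes from low-order moments. The answer, Theorem~4.1 of that paper and its main lower bound, is the subject of this note.

\paragraph{The margin--degree tradeoff.}
Let $U=w\cdot x$ be a centered log-concave projection with standard deviation $s$. The theorem says that a degree-$2t$ Sum-of-Squares (SoS) certificate for the mass of a band of half-width $\Theta(s)$ around $c$ forces
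\[
 2t=\Omega\big((|c|/s)^2\big)\quad\text{for sub-Gaussian }U,
 \qquad
 2t=\Omega(|c|/s)\quad\text{for sub-exponential }U.
\]
Taking $c$ at an $\eps$-quantile leaves the learner two options: $t=\Omega(\log(1/\eps))$, or $\gamma=\Omega(\sqrt{\log(1/\eps)}/\sqrt d)$.

The original proof constructs a second measure that has the same moments and misses the band. This is the Gauss quadrature measure, and the difficulty lies in bounding its outermost atom. Our proof works with the law of $U$ alone.

\paragraph{Contributions.}
\begin{itemize}[itemsep=2pt]
\item \textbf{A direct proof that certifiable sets are not too rare} (Proposition~\ref{prop:mass}). Under a log-concave law on $\R$, any Borel set with a degree-$2t$ certificate has probability at least $2^{-12t-2}$.
\item \textbf{The tradeoff, by substitution} (Theorem~\ref{thm:tradeoff}). The degree bound holds for every certified mass $\rho>0$ and needs only an upper bound on the tail. It also covers mixtures, whose projections need not be log-concave.
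\item \textbf{A largest-root bound} (Corollary~\ref{cor:root}). The estimate on which the original proof rests follows for every log-concave weight. A self-contained proof of it is one of the open problems in \citet[Section~5.2]{Li26}.
\end{itemize}

\subsection{Technical overview}

\paragraph{(a) A certificate is concentrated on its band.}
A certificate for $B$ is a polynomial $p$ that has positive mean and is nonpositive off $B$. Hence $B$ carries at least half of $\E|p|$.

\paragraph{(b) A polynomial cannot concentrate on a rare set.}
Draw $X$ and $Y$ independently. Interpolation recovers $p(X)$ from values of $p$ on the half of the segment $[X,Y]$ nearer to $Y$, with coefficients of total size $2^{O(t)}$. By log-concavity, on the event $X\in B$ each interpolation node has density at most $2\sqrt{\Pr[X\in B]}$ times the original one. So $B$ carries at most a $2^{O(t)}\sqrt{\Pr[X\in B]}$ fraction of $\E|p|$.

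\paragraph{Scope.}
Like the original, the theorem restricts moment certificates and says nothing about other learners. The degree-$2$ outlier barrier, the algorithm and the breakdown floor of \citet{Li26} are separate results, which we do not revisit.

\subsection{Related work}

The tradeoff, the certificate model and the passage from bands to learners through a quantile are due to \citet{Li26}.

Up to constants, Proposition~\ref{prop:mass} follows from known results. Polynomials of degree $k$ under a log-concave measure satisfy the Khinchine-type inequality $\|p\|_2\le C^k\|p\|_1$; see \citet{Bourgain91}, \citet{Bobkov00} and \citet{CarberyWright01} for this line of work. A standard second-moment argument, as in \citet[Chapter~9]{ODonnell14}, then shows that $p$ is at least its mean with probability $e^{-O(k)}$. \citet[Corollary~2.2]{ArutyunyanKosov18} state such a bound for log-concave measures, with an unspecified dependence on $k$. We use none of these results. What we add is a short direct proof on the line, and the observation that it implies the tradeoff.

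The tools are classical. Lagrange interpolation is the usual route to a non-sharp Remez inequality, as recalled by \citet[\S2]{NSV02}. Integrating over the segment between two points is familiar from proofs of the Poincar\'e inequality on convex domains. Comparing a log-concave density at an average of two samples with its values at the samples appears, for entropy, in \citet{CoverZhang94}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\one_B$ for the indicator of $B$. Logarithms are natural and $t\ge1$ is an integer. A law is \emph{log-concave} if it has a density $f$ with
\[
 f(ax+(1-a)y)\ge f(x)^af(y)^{1-a}\qquad\text{for all }x,y\text{ and }0<a<1.
\]

\paragraph{Distributional assumptions.}
A \emph{clean marginal} is an equal-weight mixture of $K$ log-concave laws on $\R^d$, each with mean of norm at most $r$ and covariance at most $\sigma^2I$, where $\sigma=1/\sqrt d$. It has margin $\gamma$: for some unit $w^\star$, $|w^\star\cdot x|\ge\gamma$ almost surely. For a unit vector $w$, let $\mu$ be the law of $U=w\cdot x$ and $s$ its standard deviation. Translations preserve the degree of a polynomial, so we center $U$ throughout.

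\paragraph{Tails and quantiles.}
For $\alpha,A\ge1$, we say that $U$ has \emph{tail exponent $\alpha$} with constant $A$ if
\begin{equation}\label{eq:tail}
 \Pr[\,|U|\ge vs\,]\le A\,e^{-v^\alpha/A}\qquad\text{for all }v\ge0.
\end{equation}
The sub-Gaussian case is $\alpha=2$ and the sub-exponential case is $\alpha=1$. The standardized quantile at level $\beta\in(0,1)$ is
\[
 Q(\beta)=\sup\{v\ge0:\Pr[\,|U|\ge vs\,]>\beta\}.
\]
Implied constants may depend on $\alpha$, $A$, $K$ and the implied constants in the hypotheses. Asymptotic statements in $\eps$ are for $\eps$ below such a constant.

\paragraph{Moment certificates.}
The model is that of \citet{Li26}.

\begin{definition}[Certificate of band mass]\label{def:cert}
A \emph{degree-$2t$ certificate} of $\mu(B)\ge\rho$ is a real polynomial $p$ of degree at most $2t$ with $p\le\one_B$ on $\R$ and $\E_\mu[p]\ge\rho$. We call $B$ \emph{$2t$-certifiable} if it has such a certificate for some $\rho>0$.
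\end{definition}

Definition~2.1 of \citet{Li26} also asks for an SoS derivation of $\E_\mu[p]\ge\rho$ from the first $2t$ moments. Omitting this requirement can only strengthen a lower bound. The next definition records what the proof in that paper requires of a learner.

\begin{definition}[Certificate learner]\label{def:learner}
A \emph{certificate learner of error $\eps$} has a degree $2t$, a half-width $\tau=O(\gamma)$ and a failure level $\beta=O(\eps)$. It \emph{succeeds} on a clean marginal if, for each unit $w$, the band $[c-\tau,c+\tau]$ is $2t$-certifiable for all centers $c$ outside a set of $\mu$-measure at most $\beta$.
\end{definition}

For comparison, the pancake condition of \citet{Shen25} has $\tau\le\gamma/2$ and $\beta=\eps$. Our lower bound uses success in one direction only.

\subsection{Auxiliary results}

Two standard facts serve as background. One-dimensional projections of a log-concave law are log-concave \citep{Prekopa73}. A centered log-concave $U$ satisfies $\Pr[\,|U|\ge vs\,]\le e^{1-v}$ for all $v\ge0$ \citep[Section~5]{LovaszVempala07}. In particular its moments are finite, and \eqref{eq:tail} holds with $\alpha=1$ and $A=e$.

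\section{Interpolation and the mass of a certifiable set}\label{sec:mass}

\subsection{A point between two samples}

\begin{lemma}[Two-sample inequality]\label{lem:two}
Let $X,Y$ be independent with the same log-concave law $\mu$ on $\R$. For every Borel set $B$, Borel function $g\ge0$ and $a\in[0,\frac12]$,
\[
 \E\big[\one_B(X)\,g(aX+(1-a)Y)\big]\le2\sqrt{\mu(B)}\;\E_\mu[g].
\]
\end{lemma}

\begin{proof}
For $a=0$ the left side is $\mu(B)\E_\mu[g]$, so let $a>0$. Substitute $x=z+(1-a)h$ and $y=z-ah$. The Jacobian has absolute value $1$, and $z=ax+(1-a)y$. Log-concavity of the density $f$ gives $f(x)f(y)\le f(z)\,f(x)^{1-a}f(y)^a$. The left side is therefore at most
\[
 \int g(z)f(z)\left[\int(\one_Bf)\big(z+(1-a)h\big)^{1-a}\,f(z-ah)^a\,dh\right]dz .
\]
By H\"older's inequality and then the weighted AM--GM inequality, the bracket is at most
\[
 \Big(\frac{\mu(B)}{1-a}\Big)^{1-a}\Big(\frac1a\Big)^{a}
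 \le2\mu(B)^{1-a}\le2\sqrt{\mu(B)}.\qedhere
\]
\end{proof}

\subsection{The mass bound}

\begin{proposition}[Mass bound]\label{prop:mass}
Let $\mu$ be log-concave on $\R$, let $k\ge1$, and let $p$ be a nonzero real polynomial of degree at most $k$. If $\E_\mu[p]\ge0$ and $p\le0$ outside a Borel set $B$, then
\[
 \mu(B)\ge\tfrac14\,64^{-k}.
\]
\end{proposition}

\begin{proof}
Put $a_j=j/(2k)$. Interpolate $v\mapsto p\big(y+\frac{v}{2k}(x-y)\big)$ at $v=0,1,\dots,k$ and evaluate at $v=2k$. For all $x,y$ this gives
\begin{equation}\label{eq:lagrange}
 p(x)=\sum_{j=0}^k\ell_j\,p\big(a_jx+(1-a_j)y\big),
 \qquad
 \ell_j=\prod_{\substack{0\le i\le k\\ i\ne j}}\frac{2k-i}{j-i}.
\end{equation}
The numerator of $\ell_j$ is at most $(2k)!/k!$, and its denominator is $\pm j!\,(k-j)!$. Hence
\[
 \sum_{j=0}^k|\ell_j|\le\binom{2k}{k}\sum_{j=0}^k\binom kj\le2^{2k-1}\cdot2^k=\tfrac12\,8^k.
\]
Take absolute values in \eqref{eq:lagrange} at $(x,y)=(X,Y)$, multiply by $\one_B(X)$, and apply Lemma~\ref{lem:two} with $g=|p|$ to each term:
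\[
 \E_\mu\big[\one_B|p|\big]\le8^k\sqrt{\mu(B)}\;\E_\mu|p|.
\]
Since $\E_\mu[p]\ge0$ and $|p|+p$ vanishes off $B$,
\[
 \E_\mu|p|\le\E_\mu\big[|p|+p\big]\le2\,\E_\mu\big[\one_B|p|\big]
 \le2\cdot8^k\sqrt{\mu(B)}\;\E_\mu|p|.
\]
Divide by $\E_\mu|p|\in(0,\infty)$ and square.
\end{proof}

\begin{remark}[The exponential order is right]
For the density $e^{-|u|}/2$ and even $k$, the polynomial $u^k-k!$ has mean zero. It is positive only where $|u|>(k!)^{1/k}\ge k/e$, a set of probability at most $e^{-k/e}$.
\end{remark}

\section{Consequences: the tradeoff and a root bound}\label{sec:results}

\subsection{The margin--degree tradeoff}

Part~(i) below is the degree bound for one band. The dichotomy for learners can be read for a fixed marginal or for the whole class, and parts~(ii) and~(iii) prove these two forms.

\begin{theorem}[Margin--degree tradeoff; Theorem~4.1 and Corollary~4.5 of \citealp{Li26}]\label{thm:tradeoff}
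Let $U=w\cdot x$ be centered with standard deviation $s$, and let its law $\mu$ be an equal-weight mixture of $K\ge1$ log-concave laws. Suppose $U$ has tail exponent $\alpha$ with constant $A$, and put $M=A\,(9+\log(4AK))$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=4pt]
\item If $B=[c-\theta s,c+\theta s]$ is $2t$-certifiable, then
\begin{equation}\label{eq:band}
 |c|/s\le\theta+(Mt)^{1/\alpha}.
\end{equation}
For $\theta=O(1)$ this gives $2t=\Omega((|c|/s)^2)$ in the sub-Gaussian case and $2t=\Omega(|c|/s)$ in the sub-exponential case.

\item A certificate learner of error $\eps$ that succeeds on a marginal with projection $U$ satisfies
\begin{equation}\label{eq:learner}
 Q(\beta)\le\tau/s+(Mt)^{1/\alpha}.
\end{equation}
If $s=\Omega(1/\sqrt d)$ and $Q(\beta)=\Omega\big((\log(1/\beta))^{1/\alpha}\big)$, it follows that
\begin{equation}\label{eq:dichotomy}
 t=\Omega\big(\log(1/\eps)\big)
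 \qquad\text{or}\qquad
 \gamma=\Omega\big((\log(1/\eps))^{1/\alpha}/\sqrt d\big).
\end{equation}
For $\alpha\le2$ the second alternative implies $\gamma=\Omega(\sqrt{\log(1/\eps)}/\sqrt d)$.

\item Let $d\ge2$ and $r>\gamma$. A certificate learner of error $\eps$ that succeeds on every clean marginal satisfies \eqref{eq:dichotomy} with $\alpha=1$, with no hypothesis on tails or quantiles.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A certificate $p$ is nonpositive off $B$. It has positive mean under $\mu$, hence under some component $\mu_j$. Proposition~\ref{prop:mass} with $k=2t$, together with $64^2<e^9$, gives
\[
 \mu(B)\ge\frac{\mu_j(B)}K\ge\frac{e^{-9t}}{4K}.
\]
We may assume $v=|c|/s-\theta>0$. Then $B\subseteq\{|u|\ge vs\}$, so $\mu(B)\le Ae^{-v^\alpha/A}$. Comparing the two bounds gives $v^\alpha\le A(9t+\log(4AK))\le Mt$, which is \eqref{eq:band}. As $t\ge1$, it implies $|c|/s\le(\theta+M^{1/\alpha})\,t^{1/\alpha}$, and the two named cases follow.

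(ii) If $\Pr[\,|U|\ge vs\,]>\beta$, some center with $|c|\ge vs$ has a certifiable band. Apply (i) with $\theta=\tau/s$ and take the supremum over $v$ to get \eqref{eq:learner}. Under the further hypotheses, $Q(\beta)=\Omega((\log(1/\eps))^{1/\alpha})$ and $\tau/s=O(\gamma\sqrt d)$. One of the two terms on the right of \eqref{eq:learner} is at least $Q(\beta)/2$, which gives \eqref{eq:dichotomy}.

(iii) Let $x$ have independent coordinates, with $x_1$ uniform on $[\gamma,\gamma+\min\{\sigma,r-\gamma\}]$ and the others centered Laplace of variance $\sigma^2$. This log-concave law, taken for all $K$ components, is a clean marginal with $w^\star=e_1$. For $w=e_2$ we have $s=1/\sqrt d$ and $\Pr[\,|U|\ge vs\,]=e^{-\sqrt2\,v}$. So (ii) applies with $\alpha=A=1$ and a single component, and \eqref{eq:learner} yields
\[
 \frac{\log(1/\beta)}{\sqrt2}\le\tau\sqrt d+11\,t.\qedhere
\]
\end{proof}

The running time $n^{\Omega(\log(1/\eps))}$ quoted by \citet{Li26} is the first alternative of \eqref{eq:dichotomy}, with a degree-$2t$ program on $n$ samples charged time $n^{\Theta(t)}$.

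\begin{remark}[Why we allow every $\rho>0$]
The original statement takes $\rho=\Omega(1)$. In that range Chebyshev's inequality already gives $|c|/s\le\theta+\rho^{-1/2}$, at any degree. The substance of the barrier is that a distant band has no certificate of \emph{any} positive mass. This is what the quadrature argument addresses and what part~(i) proves.
\end{remark}

\begin{remark}[The quantile hypothesis]\label{rem:quantile}
The hypotheses in (ii) are those of the original proof, which works under near-isotropy and takes $Q(\beta)=\Theta((\log(1/\beta))^{1/\alpha})$ in each tail class \citep[Lemma~4.17]{Li26}. This estimate holds for Gaussian, Laplace and Freud-type tails. Its lower half does not follow from \eqref{eq:tail}, so we state it as a hypothesis. It cannot be dropped for a fixed marginal: Appendix~\ref{app:cube} gives a clean marginal on which degree $2$ and a fixed margin suffice for every $\eps$.
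\end{remark}

\subsection{The largest-root bound}

The next statement is not used above. It comes from applying Proposition~\ref{prop:mass} to $\pi_m(u)^2/(u-z)$; the details are in Appendix~\ref{app:root}.

\begin{corollary}[Zeros for log-concave weights]\label{cor:root}
Let $\mu$ be centered and log-concave, with standard deviation $s$ and tail exponent $\alpha$ with constant $A$. Put $M=A\,(9+\log(4A))$. Every zero $z$ of its degree-$m$ orthogonal polynomial $\pi_m$ satisfies $|z|\le s\,(Mm)^{1/\alpha}$. In particular $|z|=O(sm)$ for every centered log-concave $\mu$, with an absolute constant.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Context and comparisons}

\paragraph{The quadrature proof.}
The argument of \citet{Li26} has four stages. Weak duality reduces the claim to finding a moment-matching measure that avoids the band. Gauss quadrature supplies a measure on the zeros of $\pi_{t+1}$. These zeros are the eigenvalues of a Jacobi matrix, and Gershgorin's theorem bounds them by recurrence coefficients. Finally one needs the growth of those coefficients. This is explicit for the Gaussian and is quoted for the weights $e^{-|u/s|^\alpha}$ \citep[see][]{LevinLubinsky01}. A log-concave law that merely obeys a tail bound needs a further argument at that stage. Section~\ref{sec:mass} replaces all four stages and uses nothing about the density except log-concavity.

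\paragraph{The route through norm comparison.}
One could instead quote $\|p\|_2\le C^k\|p\|_1$, but that inequality contains the whole difficulty. Its standard proofs use localization, or a dilation inequality for log-concave measures, followed by one-dimensional polynomial estimates \citep{Bobkov00,CarberyWright01,NSV02}. Those methods give dimension-free results. The tradeoff concerns a single projection, and there Lemma~\ref{lem:two} is enough.

\subsection{Open problems}

\begin{itemize}[itemsep=2pt]
\item \textbf{The best base.} We did not optimize the $64$ in Proposition~\ref{prop:mass}. What is the optimal exponential rate, and which log-concave law attains it?
\item \textbf{Higher dimensions.} In $\R^d$ the proof of Lemma~\ref{lem:two} gives $2^d$ in place of $2$. Is there an equally short proof of the dimension-free mass bound?
\end{itemize}

\subsection{Conclusion}

Under a log-concave law, degree $2t$ certifies only sets of probability at least $e^{-O(t)}$. The degree bounds for the different tail classes all express this one fact in units of distance, which is why each leads to the same degree $\Omega(\log(1/\eps))$ for a learner.

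\appendix

\section{Deferred proofs}

The proof of Theorem~\ref{thm:tradeoff} is complete as given. This appendix proves the two side statements.

\subsection{The largest-root bound}\label{app:root}

\begin{proof}[Proof of Corollary~\ref{cor:root}]
The zeros of an orthogonal polynomial on $\R$ are real. The case $z=0$ is trivial, and after reflecting $\mu$ we may assume $z>0$. The nonzero polynomial
\[
 p(u)=\pi_m(u)\cdot\frac{\pi_m(u)}{u-z}
\]
has degree less than $2m$ and is nonpositive for $u<z$. Its mean is zero, because the second factor has degree $m-1$. Proposition~\ref{prop:mass} and \eqref{eq:tail} give
\[
 \tfrac14e^{-9m}\le\mu([z,\infty))\le Ae^{-(z/s)^\alpha/A},
\]
so $(z/s)^\alpha\le Mm$. For the last claim take $\alpha=1$ and $A=e$.
\end{proof}

\subsection{A marginal with bounded quantiles}\label{app:cube}

Let $x$ be uniform on the cube $[4,4+\sigma]\times[-\sigma/2,\sigma/2]^{d-1}$. This is a clean marginal with $\gamma=4$ and $r=5$, and $s=\sigma/\sqrt{12}$ in every direction. The cube has diameter $\sigma\sqrt d=1$. So for every unit $w$ and every $c$ in the support of $U$, we have $|U-c|\le1$ almost surely. The polynomial $p(u)=1-(u-c)^2/4$ then satisfies $p\le\one_{[c-2,c+2]}$ and $\E_\mu[p]\ge3/4$.

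Thus $t=1$ and $\tau=\gamma/2$ succeed at every level $\beta$. For fixed $d$, both alternatives of \eqref{eq:dichotomy} fail as $\eps\to0$, as claimed in Remark~\ref{rem:quantile}.

\end{document}
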